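# Beyond One Row Player, Equilibrium Transition Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator pays myopic players, who revise simultaneously in each round, to move from one equilibrium of a bimatrix game to another. With payoffs in $[0,1]$, paying everyone to jump at once costs at most $2$ per pair of opponents. Huang, Wang, Wei and Zhang studied this problem for one row player and pure strategies, and left several row players and randomization open. We determine the approximability of both extensions. If both sides may randomize, or if the numbers of row and column players are part of the input, then for every $\varepsilon>0$ it is PSPACE-complete to distinguish minimum cost at most $\varepsilon$ from minimum cost at least $2-\varepsilon$. With randomization, the hardness survives arbitrary payoff perturbations of inverse-polynomial size. Unconditionally, there are games in which cost $\varepsilon$ is achievable, yet any cost below $2-\varepsilon$ requires exponentially many rounds. For symmetric common-payoff games with a nearly optimal diagonal, we prove a gap of $\varepsilon$ versus $1-\varepsilon$. A polynomial-time scheme matches it asymptotically whenever the column players can be split in half.

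## 1 Introduction

A population can be stuck at an equilibrium although a better one exists. An outside party can subsidize the change, and it need not pay for all of it. Once some players have moved, others may follow for free, and their move may draw in still others. The basic question is how much a well-chosen sequence of subsidies can save.

Huang et al. (2024) made this question precise. One row player faces $k$ column players, and in each round everyone responds to the previous round. A mediator can induce any action by compensating the player for not playing a best response. Minimizing the total payment is NP-hard, but the problem has a benign structure. If the row player has $m$ strategies and each column player has $n$, then $2m-1$ rounds suffice. For payoffs in $[0,1]$, linear programming gives a scheme within $6m^2n/k$ of the optimum per column player. The authors name several row players and randomized strategies as directions for further work.

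One might expect randomization to help. It removes the integrality constraints on which their hardness proofs rest. Moreover, mixed strategies can be sparsified by sampling, which gives quasi-polynomial additive approximation schemes for Nash equilibria and many related problems. We show that the opposite happens: unless P = PSPACE, no efficient algorithm can tell whether gradual subsidies save almost everything or almost nothing.

### 1.1 Our contribution

Let there be $h$ row players and $k$ column players, where the value $\infty$ stands for randomization. Payoffs lie in $[0,1]$, and cost is measured per pair of opponents, so the optimum lies in $[0,2]$. For every fixed $\varepsilon>0$ we prove the following.

- Distinguishing cost at most $\varepsilon$ from cost at least $2-\varepsilon$ is PSPACE-complete, both for $h=k=\infty$ and for finite $h=k$ given in unary (Theorems 1 and 5). Hardness holds for symmetric games with strict initial and target equilibria. For $h=k=\infty$, it holds throughout a ball of games of inverse-polynomial radius.
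- Some $n\times n$ games admit a transition of cost $\varepsilon$, although every transition cheaper than $2-\varepsilon$ takes $2^{n^{\Omega(1)}}$ rounds (Theorem 2).
- In symmetric common-payoff games with all diagonal entries at least $1-\varepsilon$, distinguishing cost at most $\varepsilon$ from cost at least $1-\varepsilon$ is PSPACE-hard in the same two settings (Theorem 3). Between diagonal equilibria of such games, cost $1+O(\sqrt\varepsilon)$ is achievable in polynomial time if $k$ is even or infinite (Theorem 6).
- For $k=\infty$ and finite $h$, the optimum can be computed in time $m^{O(h)}$ times a polynomial (Theorem 7). Under the Exponential Time Hypothesis (ETH), an exponent $o(h)$ is impossible even for the gap $\varepsilon$ versus $2-\varepsilon$ (Theorem 4).

In our reduction, best responses carry out a space-bounded computation. This alone cannot give a constant gap, because a tiny payment falsifies the computation. We therefore repeat the computation on polynomially many *levels*, and add strategies that confine any stretch of very cheap rounds to seven levels. A mediator with a bounded budget must then leave some level almost unused. Carrying the population across such a level costs as much as the direct jump, however the population is divided into instalments.

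### 1.2 Related Work

Monderer and Tennenholtz (2004) study implementation by promised payments in a single round. Zhang et al. (2023) use payments to steer no-regret learners. Our model and the decomposition in Lemma 1 are due to Huang et al. (2024). We know of no earlier hardness result for their problem beyond their own NP-hardness results.

A sum of payoff losses along a path also measures the unlikelihood of a transition under logit choice (Alós-Ferrer and Netzer 2010). Sandholm and Staudigl (2016) and Hwang and Rey-Bellet (2018) solve such path problems in classes of coordination games, with players revising one at a time.

Althöfer (1994) and Lipton, Markakis and Mehta (2003) introduced the sampling method for mixed strategies. Because of it, the known lower bounds for constant-error equilibrium problems in bimatrix games are only quasi-polynomial (Rubinstein 2016; Deligkas, Fearnley and Savani 2016). Total transition cost escapes the method because errors add up over rounds. Theorem 8 shows what sampling does give.

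The closest PSPACE-hardness results for explicit bimatrix games are those of Goldberg, Papadimitriou and Savani (2013). They concern the equilibria selected by the tracing procedure and the Lemke–Howson algorithm. Hirahara and Ohsaka (2024) and Karthik and Manurangsi (2023) prove PSPACE-hardness of approximation for reconfiguration, where the objective is the worst state on a path. We do not need their machinery. We do borrow the device of extra strategies that punish an unbalanced mixture, familiar from Conitzer and Sandholm (2008), and we use the recolouring theorem of Bonsma and Cereceda (2009).

## 2 Preliminary

Let $R,C\in[0,1]^{m\times n}$ be rational payoff matrices. Each of $h$ row players plays the game $(R,C)$ against each of $k$ column players, using one strategy against all opponents. A profile is a pair $(x,y)\in\Delta_m^h\times\Delta_n^k$, where $\Delta_m^h$ is the set of distributions on $[m]$ whose entries are multiples of $1/h$. We write $\Delta_m^\infty$ for the whole simplex. It models either one randomizing player or a continuum of players. We identify a pure strategy with its unit vector.

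For a matrix $M$, let
$$\operatorname{reg}_M(x'\mid y)=\max_i (My)_i-x'^{\top}My .$$
To move from $(x,y)$ to $(x',y')$ in one round, the mediator pays every player the difference between the best-response payoff against the old profile and the payoff of the prescribed strategy. Per pair of opponents, the round costs
$$\operatorname{reg}_R(x'\mid y)+\operatorname{reg}_{C^\top}(y'\mid x).$$
For $h=1$, this is the reward of Huang et al. divided by $k$. A *transformation path* is a finite sequence of profiles from the initial equilibrium to the target equilibrium. Its cost is the sum of the costs of its rounds.

**Problem 1:** OPT TRANSITION $(h,k)$.
**Input:** Matrices $R,C$, and two pure equilibria $(a,a')$ and $(b,b')$ of $(R,C)$. Finite values of $h,k$ are given in unary.
**Output:** The infimum $\mathrm{OPT}_{h,k}$ of the costs of transformation paths from $(a,a')$ to $(b,b')$.

**Problem 2:** GAP TRANSITION $(h,k,c_1,c_2)$.
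**Input:** As above, with the promise that $\mathrm{OPT}_{h,k}\le c_1$ or $\mathrm{OPT}_{h,k}\ge c_2$.
**Output:** YES in the first case, and NO in the second.

The one-round path shows that $\mathrm{OPT}_{\infty,\infty}\le \mathrm{OPT}_{h,k}\le2$. Also, $\mathrm{OPT}_{h,k}\le\mathrm{OPT}_{r,r}$ whenever each of $h,k$ is infinite or a multiple of $r$.

An *alternating path* is a sequence $z_0,\dots,z_T$ of alternately row and column distributions, with $z_0\in\{a,a'\}$ and $z_T\in\{b,b'\}$. Step $t$ costs the regret of $z_{t+1}$ against $z_t$.

**Lemma 1** (Huang et al. 2024). *A transformation path with $T$ rounds splits into two alternating paths with $T$ steps each, whose costs sum to its cost. Conversely, an alternating path of cost $c$ yields a transformation path of cost $2c$.*

*Proof.* Their argument applies to any $h$ and $k$. The two alternating paths are $x_0,y_1,x_2,\dots$ and $y_0,x_1,y_2,\dots$. For the converse, let $z_{-1}$ and $z_{T+1}$ be the other components of the two equilibria, and use the profiles $\{z_{t-1},z_t\}$ for $0\le t\le T+1$. Every original step is paid twice, and the two added steps are free. ∎

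## 3 Complexity Results

Throughout this section, $\varepsilon\in(0,1)$ is a fixed rational number.

### 3.1 General games

**Theorem 1.** *GAP TRANSITION $(h,k,\varepsilon,2-\varepsilon)$ is PSPACE-hard, both for $h=k=\infty$ and for finite $h=k$ given in the input. This holds even if $C=R^\top$, both equilibria are strict, and the target is the unique best outcome for both sides.*

*For $h=k=\infty$, the same YES or NO answer holds for every game within entrywise distance $\zeta$ of the constructed game, where $1/\zeta$ is polynomial in the input size.*

We reduce from a reachability problem in which successive states are checked by pairwise constraints.

**Definition 1.** A *ladder* consists of disjoint finite sets $\Sigma_1,\dots,\Sigma_r$, called *cells*, whose elements are *tokens*. Each token has a *level* in $[N]$. A binary relation specifies when one token *follows* another, and the levels of two related tokens differ by at most one. The *degree* is the largest number of tokens that a single token follows.

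A *configuration* has one token from each cell. A configuration $w'$ is a *successor* of $w$ if every token of $w'$ follows every token of $w$. A *run* is a sequence of configurations, each a successor of the previous one.

The ladder is *open* if some run starts with all tokens at level $1$ and ends with all tokens at level $N$. It is *$T$-blocked* if, in every run of at most $T$ steps, the levels of the tokens from $\Sigma_1$ differ by at most two. It is *blocked* if this holds for every $T$.

**Lemma 2.** *There is a PSPACE-complete language with the following property. From an input and a number $N$ in unary, one can construct in polynomial time a ladder with $N$ levels that is open for YES inputs and blocked for NO inputs. The number $r$ of cells and a bound $D$ on the degree are polynomial in the input size and independent of $N$. One may further require either of the following:*

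1. *The ladder is deterministic: every configuration has at most one successor.*
2. *The relation is symmetric and reflexive.*

*Proof.* **(1)** Take a deterministic one-tape machine for a PSPACE-complete language, using $r$ tape cells. It accepts by writing the symbol $\checkmark$ in cell $1$. On NO inputs it never writes $\checkmark$ and eventually idles. Encode its state as a word $c\in\Gamma^r$, and let $c^0$ be the initial word. Extend its step function to a map $F:\Gamma^r\to\Gamma^r$ such that $F(c)_u$ depends only on $u$ and $c_{u-1},c_u,c_{u+1}$. Define
$$G(\ell,c)=\begin{cases}(\ell+1,c^0)&\text{if }c_1=\checkmark,\\(\ell,F(c))&\text{otherwise.}\end{cases}$$

Let $S_u=\{1,u-1,u,u+1\}\cap[r]$. A token of cell $u$ at level $\ell$ is a triple $(\ell,u,f)$ with $f:S_u\to\Gamma$. Reading $f$ as part of a word $c$, the token determines the level and the $u$-th symbol of $G(\ell,c)$. Call these its *next level* and *next symbol*. A token $(\ell',u,f')$ follows a token $\sigma$ of cell $v$ if $\ell'$ is the next level of $\sigma$ and, in case $v\in S_u$, the symbol $f'(v)$ is the next symbol of $\sigma$. The degree is at most $2r|\Gamma|^4$.

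Write $\langle\ell,c\rangle$ for the configuration with tokens $(\ell,u,c|_{S_u})$. A successor of any configuration $w$ must be $\langle\ell,c\rangle$, where $\ell$ is the common next level of the tokens of $w$ and $c$ lists their next symbols. Hence the ladder is deterministic, and every run is an orbit of $G$ after its first step.

On a YES input, the run from $\langle1,c^0\rangle$ reaches $\langle N,c^0\rangle$. On a NO input, an orbit of $G$ changes level at most once, because a change restarts the machine. Allowing for the first step, the ladder is blocked.

**(2)** Bonsma and Cereceda (2009) prove the following problem PSPACE-complete. Given a bipartite graph on $[r]$ and two proper $4$-colourings $\alpha,\beta$, decide whether they are *connected*, that is, joined by single-vertex recolourings through proper colourings.

Put $\varphi_\ell=\alpha$ for even $\ell$ and $\varphi_\ell=\beta$ for odd $\ell$. Cell $v$ has a token $(\ell,v,c)$ for each level $\ell$ and colour $c$. Tokens $(\ell,v,c)$ and $(\ell',u,c')$ follow each other when both of these conditions hold:

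- If $uv$ is an edge, then $c\ne c'$.
- Either $\ell=\ell'$, or $|\ell-\ell'|=1$ and both colours agree with $\varphi_{\min(\ell,\ell')}$.

The relation is symmetric and reflexive, with degree at most $12r$. If $\alpha$ and $\beta$ are connected, a run can recolour $\varphi_{\ell-1}$ into $\varphi_\ell$ at level $\ell$ and then climb to level $\ell+1$. So the ladder is open.

Suppose they are not connected. Consider a run $w^0,w^1,\dots$ with at least one step, and let $\mu_t$ be the least level in $w^t$. Then $|\mu_{t+1}-\mu_t|\le1$. If $\{\mu_t,\mu_{t+1}\}=\{\ell,\ell+1\}$, every token of the configuration with least level $\ell+1$ is related to a token of level $\ell$. That configuration therefore has colouring $\varphi_\ell$. So if $\mu_t$ takes three values, both $\alpha$ and $\beta$ occur in the run.

This is impossible. Let $z^t$ colour the first side of the graph as the even-indexed member of $\{w^t,w^{t+1}\}$ does, and the second side as the other member does. Each $z^t$ is proper. The colourings $z^{t-1}$, $z^t$ and $w^t$ agree on one side. Two proper colourings that agree on one side are connected, since the other side is an independent set. Hence all proper colourings occurring in the run are connected.

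Thus $\mu_t$ takes at most two values, which are consecutive. Every token is within one level of the least token of a neighbouring configuration. So the run meets at most three consecutive levels. ∎

**The games.** Given $r$ and $D\ge1$, set
$$\gamma=\min\Big\{\frac{\varepsilon^2}{144},\frac1{16rD}\Big\},\quad \theta=\frac1{12r},\quad \rho=\gamma\theta,\quad \delta=\rho^2,\quad \zeta=\frac\delta4,\quad N=\Big\lceil\frac7{\gamma\delta}\Big\rceil .$$
Take a ladder with $r$ cells, degree at most $D$, and $N$ levels. The strategies are its tokens, together with a *guard* $(\ell,v)$ of level $\ell$ for every $\ell\in[N]$ and $v\in[r]$. Let $a$ be the guard $(1,1)$ and $b$ the guard $(N,1)$.

A strategy $i$ is *linked to* $j$ if their levels differ by at most one and, when both are tokens, $i$ follows $j$. The payoff of $i$ against $j$ is
$$A(i,j)=\begin{cases}1-\gamma L(i,j)&\text{if $i$ is linked to $j$,}\\0&\text{otherwise.}\end{cases}$$
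The loss $L$ is given below, where $[\cdot]$ denotes an indicator.

| Pair of strategies | $L$ |
|---|---|
| two tokens | $4+\theta\,[\text{same cell}]$ |
| token $\sigma$ and guard $(\ell,v)$, in either order | $4+2\theta+[\sigma\in\Sigma_v]-1/r$ |
| two distinct guards | $2$ |
| a guard other than $b$ with itself | $1$ |
| $b$ with itself | $0$ |

Entries of $L$ that involve a token lie in $[3,5]$. In particular, every linked pair has payoff at least $1-5\gamma$.

The matrix $A^+$ has one more strategy, an *outside option* $o$, which has no level. It earns $1-6\gamma$ against everything, and every other strategy earns $0$ against it.

For $M\in\{A,A^+\}$, "the game $M$" means $R=C^\top=M$, with initial equilibrium $(a,a)$ and target $(b,b)$. Both equilibria are strict, and $M(b,b)=1$ is the unique largest entry. A game $(R,C)$ is *close to $A^+$* if $R$ and $C^\top$ differ from $A^+$ by at most $\zeta$ in each entry. Its payoffs may leave $[0,1]$ slightly, and its two equilibria remain strict.

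**Reduction correctness.** We first treat open ladders.

**Lemma 3.** *Suppose the ladder is open. Then $\mathrm{OPT}_{r,r}\le\varepsilon$ in both games $A$ and $A^+$. If the ladder is also deterministic, then $\mathrm{OPT}_{\infty,\infty}\le\varepsilon$ in every game close to $A^+$.*

*Proof.* Let $w^0,\dots,w^T$ be a run from level $1$ to level $N$. Both sides play $a$, then the uniform distributions on $w^0,\dots,w^T$ in turn, and finally $b$.

Against the uniform distribution on $w^t$, each token of $w^{t+1}$ earns $1-\gamma(4+\theta/r)$. No token earns more, guards earn at most $1-\gamma(4+2\theta)$, and $o$ earns $1-6\gamma$. So all rounds but the first and last are free. In those two rounds, the prescribed strategies are linked to everything played before them. The total cost is therefore at most $20\gamma\le\varepsilon$.

For a game close to $A^+$, we adjust the weights. Fix $t<T$ and let $M\in\{R,C^\top\}$ be the matrix of the responding side. For a distribution $x=(x_1,\dots,x_r)$ on $w^t$, the token of $w^{t+1}$ in cell $u$ earns
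$$1-4\gamma-\rho x_u+E_u(x),$$
where $E_u$ is linear and $|E_u(x)|\le\zeta$. Let $\bar E$ be the average of the $E_u$, and define
$$\Psi(x)_u=\frac1r+\frac{E_u(x)-\bar E(x)}\rho .$$
These coordinates sum to one and lie within $2\zeta/\rho=\rho/2$ of $1/r$. By Brouwer's theorem, $\Psi$ has a fixed point $x$ in the simplex. Against $x$, all tokens of $w^{t+1}$ earn the same amount, which is at least $1-\gamma(4+\theta)-\zeta$.

Every other strategy earns less. A guard earns at most $1-\gamma(4+2\theta-\rho/2)+\zeta$, and $o$ earns at most $1-6\gamma+\zeta$. By determinism, a token outside $w^{t+1}$ fails to follow some token of $w^t$. That token has mass at least $1/(2r)\ge8\gamma$, so the payoff is at most $1-8\gamma+\zeta$.

Thus every distribution on $w^{t+1}$ is a best response to $x$. Choose such weights separately for each side and each $t<T$. Again only the first and last rounds cost anything, and the total is at most $4(5\gamma+2\zeta)\le\varepsilon$. ∎

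For blocked ladders we must control arbitrary mixed strategies. Call a step from $x$ to $x'$ *cheap* if $\operatorname{reg}_{A^+}(x'\mid x)\le\delta$. The next lemma is the core of the proof. It puts no bound on the total regret of the sequence.

**Lemma 4.** *Suppose the ladder is $T$-blocked, and let $x_0,\dots,x_S$ be a sequence of $S\le T$ cheap steps. Then there is a set of at most seven levels such that each of $x_1,\dots,x_S$ puts mass at most $\rho$ on every other level.*

*Proof.* For $1\le t\le S$, let $B_t$ be the set of tokens and guards whose payoff against $x_{t-1}$ is within $\rho$ of the maximum. We use two facts.

- **(F1)** The distribution $x_t$ puts mass at most $\delta/\rho=\rho$ on tokens and guards outside $B_t$. This is Markov's inequality.
- **(F2)** Each member of $B_t$ is linked to a set of $x_{t-1}$-mass at least $1-7\gamma$. Indeed, comparison with $o$ shows that it earns at least $1-6\gamma-\rho$.

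By (F1), it suffices to show that $\bigcup_t B_t$ meets at most seven levels.

Call a token *large at time $t$* if $x_t$ gives it mass greater than $7\gamma$. By (F2), every member of $B_{t+1}$ is linked to every token that is large at time $t$. By (F1), such a token lies in $B_t$ when $t\ge1$.

*First, if $B_{t+1}$ contains a token, then every cell contains a token that is large at time $t$.* Let $\tau\in B_{t+1}$ be a token of level $\ell$. Let $P$ be the set of tokens, and $Q$ the set of guards, to which $\tau$ is linked. Fix a cell $v$. The guard $g=(\ell,v)$ is linked to all of $P\cup Q$, and
$$L(\tau,j)-L(g,j)\ \ge\ \begin{cases}1/r-[j\in\Sigma_v]-2\theta&\text{for }j\in P,\\ 1&\text{for }j\in Q.\end{cases}$$
Payoffs are nonnegative, and $g$ earns at most $\rho=\gamma\theta$ more than $\tau$. Therefore
$$\theta\ \ge\ \frac{x_t(P\cup Q)}r-x_t(P\cap\Sigma_v)-2\theta .$$
By (F2),
$$x_t(P\cap\Sigma_v)\ge\frac{1-7\gamma}r-\frac1{4r}\ge\frac1{2r}.$$
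Since $|P|\le D$, some token of $\Sigma_v$ has mass at least $1/(2rD)\ge8\gamma$.

*Second, the levels are confined as long as tokens remain near-best responses.* Let $s$ be the last index for which $B_s$ contains a token, and put $s=0$ if there is none.

Suppose $s\ge1$. Backward induction using the first claim gives, for each $0\le t<s$, a configuration $w^t$ of tokens that are large at time $t$. For $t\ge1$ we have $w^t\subseteq B_t$, so $w^t$ is a successor of $w^{t-1}$. These configurations form a run, and their first tokens lie in an interval of three levels.

Every member of $B_{t+1}$ is linked to the first token of $w^t$. Hence $B_1,\dots,B_s$ lie in an interval of five levels. If $s<S$, then by (F1) and (F2) every member of $B_{s+1}$ is linked to a member of $B_s$. So $B_1,\dots,B_{s+1}$ lie in an interval of seven levels.

If $s=0$, then by (F2) any two members of $B_1$ are linked to a common strategy. So $B_1$ lies in an interval of three levels.

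*Third, once only guards remain, the interval cannot grow.* Let $s<t<S$, so that $B_t$ and $B_{t+1}$ contain only guards. Suppose $g\in B_{t+1}$ has level $\ell$, higher than the level of every member of $B_t$. Let $p$ be the $x_t$-mass of the guards of $B_t$ at level $\ell-1$. By (F1) and (F2), $p\ge1-7\gamma-\rho\ge1/2$, and $g$ earns at most $(1-2\gamma)p+\rho$.

The heaviest of those guards has mass at least $p/r$, so it earns at least $(1-2\gamma)p+\gamma p/r$. Hence $g$ falls short of the maximum by at least
$$\frac\gamma{2r}-\rho=5\rho,$$
contradicting $g\in B_{t+1}$. The same argument excludes a level lower than all those of $B_t$. ∎

**Lemma 5.** *Suppose the ladder is $T$-blocked. Let $x_0,\dots,x_S$, with $S\le T$, start on level $1$ and end on level $N$. If at most $2/\delta$ steps are not cheap, then some level $\ell$ with $1<\ell<N$ has mass at most $\gamma$ in every $x_t$.*

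*Proof.* Deleting the steps that are not cheap leaves at most $3/\delta$ segments. The first distribution of a segment gives mass greater than $\gamma$ to fewer than $1/\gamma$ levels. By Lemma 4, the rest of the segment adds at most seven such levels. In total there are at most
$$\frac3\delta\Big(\frac1\gamma+7\Big)\le\frac6{\gamma\delta}<N$$
such levels, and they include $1$ and $N$. ∎

**Lemma 6.** *Suppose the ladder is $T$-blocked. In every game close to $A^+$, every transformation path with at most $T$ rounds costs at least $2-\varepsilon$, even with mixed strategies.*

*Proof.* By Lemma 1, it suffices to show that an alternating path $x_0=a,\dots,x_S=b$ with $S\le T$ costs at least $1-\varepsilon/2$. We may assume its cost is below $1$.

The cost $c_t$ of step $t$ is within $2\zeta=\delta/2$ of $\operatorname{reg}_{A^+}(x_{t+1}\mid x_t)$. So at most $2/\delta$ steps are not cheap. Take the level $\ell$ from Lemma 5, and let $q_t$ be the mass of $x_t$ on levels above $\ell$. Then $q_0=0$ and $q_S=1$.

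A strategy above level $\ell$ is linked only to levels at least $\ell$. Under $A^+$ it earns at most $q_t+\gamma$ against $x_t$, whereas $o$ earns $1-6\gamma$. Hence
$$c_t\ \ge\ q_{t+1}(1-q_t)-9\gamma. \tag{1}$$

The error term in (1) cannot be summed over a long path, so we truncate. Put $\eta=3\sqrt\gamma\le\varepsilon/4$, and let $p_t$ be the point of $[\eta,1-\eta]$ nearest to $q_t$. If $p_{t+1}>p_t$, then $q_{t+1}\ge p_{t+1}$ and $q_t\le p_t$. In that case
$$q_{t+1}(1-q_t)\ \ge\ p_{t+1}(1-p_t)\ =\ p_{t+1}-p_t+p_t(1-p_{t+1})\ \ge\ p_{t+1}-p_t+\eta^2 .$$
Since $\eta^2=9\gamma$, inequality (1) gives $c_t\ge p_{t+1}-p_t$. This also holds when $p_{t+1}\le p_t$, because costs are nonnegative. Summing over $t$ gives a cost of at least $1-2\eta\ge1-\varepsilon/2$. ∎

*Proof of Theorem 1.* Compute $r$ and $D$ from Lemma 2(1), and then the parameters above. All of $N$, $1/\gamma$ and $1/\zeta$ are polynomial in the input size and $1/\varepsilon$. Build the ladder and output the game $A^+$, with $h=k=r$ or $h=k=\infty$. Lemma 3 handles YES inputs and Lemma 6 handles NO inputs. Both lemmas also cover every game close to $A^+$ when $h=k=\infty$. ∎

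Applying the theorem with a smaller $\varepsilon$ gives the following.

**Corollary 1.** *In either setting of Theorem 1, the constant answer $1$ approximates the optimum within additive error $1$. Unless P = PSPACE, no polynomial-time algorithm achieves additive error $1-\varepsilon$.*

The same construction shows that the bound of $2m-1$ rounds for one row player has no polynomial analogue.

**Theorem 2.** *There are a constant $c>0$ and infinitely many $n\times n$ games, each with a number $r\le n$, such that $\mathrm{OPT}_{r,r}\le\varepsilon$, while every transformation path with at most $2^{n^c}$ rounds costs at least $2-\varepsilon$. The lower bound allows mixed strategies.*

*Proof.* In the construction of Lemma 2(1), use a binary counter on $r$ cells that makes at least $2^{r-2}$ steps before accepting. The ladder is open. It is also $2^{r-2}$-blocked, since two level changes in an orbit of $G$ are separated by a complete computation. The game $A^+$ has $n=r^{O(1)}$ strategies. Apply Lemmas 3 and 6. ∎

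### 3.2 When the players have common payoffs

The outside option makes the two sides' interests differ. Without it, hardness extends to coordination games in which agreeing on any strategy is nearly optimal.

**Theorem 3.** *GAP TRANSITION $(h,k,\varepsilon,1-\varepsilon)$ is PSPACE-hard, both for $h=k=\infty$ and for finite $h=k$ given in the input. This holds even if $R=C$ is symmetric with all diagonal entries at least $1-\varepsilon$, both equilibria are strict and diagonal, and the target is the unique optimum.*

*Proof.* Use the ladder of Lemma 2(2) and the game $A$. The matrix is symmetric, and its diagonal entries are at least $1-5\gamma$. Lemma 3 handles YES inputs.

For a NO input, suppose an alternating path $x_0=a,\dots,x_S=b$ costs less than $1/2-3\gamma$. Put $x_{-1}=a$ and $\Phi_t=x_t^\top Ax_{t+1}$. By symmetry,
$$\operatorname{reg}_A(x_{t+1}\mid x_t)=\max_i(Ax_t)_i-\Phi_t\ \ge\ \Phi_{t-1}-\Phi_t .$$
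Since $\Phi_{-1}=1-\gamma$, it follows that
$$\Phi_t>\tfrac12+2\gamma\qquad\text{for all }t. \tag{2}$$

To apply Lemma 5, we must compare regrets in $A$ and $A^+$. Suppose the step from $x_t$ to $x_{t+1}$ costs at most $\delta$. By (2) and Markov's inequality, all but $\rho$ of the mass of $x_{t+1}$ is on strategies that earn more than $1/2$ against $x_t$. Any two of these are linked to a common strategy, so they lie in three consecutive levels. Some guard is therefore linked to all of them, and it earns at least $(1-\rho)(1-5\gamma)\ge1-6\gamma$ against $x_{t+1}$. Consequently, adding $o$ does not change the regret of the following step.

A step that is not cheap is thus the first step, or costs more than $\delta$, or directly follows a step that costs more than $\delta$. There are at most $1+1/\delta\le2/\delta$ such steps. Take the level $\ell$ from Lemma 5, let $q_t$ be the mass above $\ell$, and choose $t$ with $q_t\le1/2<q_{t+1}$.

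Two strategies have positive payoff only if both lie above $\ell$, or both lie below $\ell$, or one of them has level $\ell$. Hence
$$\Phi_t\le q_tq_{t+1}+(1-q_t)(1-q_{t+1})+2\gamma\le\tfrac12+2\gamma,$$
contradicting (2). By Lemma 1, $\mathrm{OPT}_{\infty,\infty}\ge1-6\gamma\ge1-\varepsilon$. ∎

### 3.3 When $h$, the number of row players, is a parameter

**Theorem 4.** *Under ETH, for no computable function $f$ can GAP TRANSITION $(h,k,\varepsilon,2-\varepsilon)$ be solved in time $f(h)\,|I|^{o(h)}$, where $|I|$ is the input size. This holds for $k=h$ and for $k=\infty$.*

*Proof.* Under ETH, no algorithm decides whether a graph with vertex set $V$ has an $r$-clique in time $f(r)|V|^{o(r)}$ (Chen et al. 2006).

Give cell $u\in[r]$ a token $(\ell,u,p)$ for each level $\ell$ and vertex $p$. Let $(\ell+1,u,p')$ follow $(\ell,v,p)$ if either $u=v$ and $p=p'$, or $u\ne v$ and $pp'$ is an edge. The degree is at most $r|V|$.

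If there is an $r$-clique, repeating it on successive levels shows that the ladder is open. Otherwise no configuration has a successor, and the ladder is blocked. For $r\le|V|$, the game $A^+$ has size $|V|^{O(1)}$, with an exponent independent of $r$. Apply Lemmas 3 and 6 with $h=r$. ∎

### 3.4 A polynomial-space algorithm

**Theorem 5.** *For finite $h,k$, the value $\mathrm{OPT}_{h,k}$ can be computed in polynomial space. The value $\mathrm{OPT}_{\infty,\infty}$ can be computed within $2^{-p}$ in space polynomial in the input size and $p$. Hence the gap problem of Theorem 1 is PSPACE-complete.*

*Proof.* For finite $h,k$, the cheapest alternating path is a shortest path in a graph with exponentially many nodes. The edge weights have a common denominator of polynomial length. The midpoint recursion of Savitch (1970), with minimum and sum in place of disjunction and conjunction, computes the distance in polynomial space.

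For $h=k=\infty$, consider an interior column distribution $y$ of an alternating path, preceded by $x$ and followed by $x'$. The part of the cost that depends on $y$ is
$$-x^\top Cy+\max_i(Ry)_i-x'^\top Ry. \tag{3}$$
Minimizing (3) is a linear program over $\{(y,z):y\in\Delta_n^\infty,\ z\ge(Ry)_i\text{ for all }i\}$. So $y$ can be replaced by a vertex of this polyhedron without increasing the cost. The same holds for row distributions.

After all replacements, the path lies in a fixed graph with $2^{O(m+n)}$ nodes, each having a description of polynomial length. Some shortest path in this graph is simple. It therefore suffices to round the weights to $p+O(m+n)$ binary places and apply the same recursion. ∎

## 4 Approximation Results

Corollary 1 rules out nontrivial additive approximation in general games. With common payoffs, however, the direct jump's worst-case cost can always be beaten. The first part of the next theorem shows that the threshold $1$ in Theorem 3 is asymptotically optimal for its class of games.

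**Theorem 6.** *Let $R=C$, let $h$ be arbitrary, and let $k$ be even or infinite.*

1. *Suppose $R$ is symmetric, its diagonal entries are at least $1-\lambda^2$ for a rational $\lambda\in(0,1]$, and both equilibria are diagonal. Then a transformation path of cost at most $1+5\lambda$ can be found in polynomial time.*
2. *Suppose instead only that the target maximizes the common payoff. Then a transformation path of cost at most $4/3$ can be found in polynomial time.*

*Proof.* **(1)** Put $d(i,j)=1-R(i,j)$. Find a shortest path from $a$ to $b$ in the complete graph with edge lengths $d(i,j)+\lambda$. Its length is at most $1+\lambda$. Each of its edges $ij$ satisfies
$$d(l,i)+d(l,j)\ge d(i,j)-\lambda\qquad\text{for every strategy }l,$$
since otherwise a detour through $l$ would be shorter.

Replace the edge $ij$ by two alternating steps: from row strategy $i$ to the even column mixture of $i$ and $j$, and from there to row strategy $j$. The first step costs at most $(\lambda^2+d(i,j))/2$. By the displayed inequality, the second costs at most $(\lambda+\lambda^2)/2$. Together they cost at most
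$$\frac{d(i,j)+\lambda}2+\lambda^2\ \le\ (1+2\lambda)\,\frac{d(i,j)+\lambda}2 .$$
Summing over the edges and applying Lemma 1 gives cost at most $(1+2\lambda)(1+\lambda)\le1+5\lambda$.

**(2)** Add a constant to all payoffs so that $R(b,b')=1$. Let $y$ be the even mixture of $a'$ and $b'$, and let $i$ be a best response to $y$. Put $s=2-R(i,a')-R(i,b')$.

The alternating path $a',i,b'$ costs at most $s$. The alternating path $a,y,b$ costs at most $\frac12+(1-\frac s2-\frac12)=1-\frac s2$. One of these two bounds is at most $2/3$. Apply Lemma 1. ∎

## 5 Tractable Cases

Our hard instances need many row players, or randomization on both sides, and they need many rounds. We now bound each of these resources. The first result extends the linear program of Huang et al., and Theorem 4 shows that its exponent has the right order under ETH.

**Theorem 7.** *For finite $h$, the value $\mathrm{OPT}_{h,\infty}$ and an optimal transformation path can be computed in time $m^{O(h)}\operatorname{poly}(|I|)$.*

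*Proof.* The steps from $a$ to $a'$ and from $b'$ to $b$ are free, so we may assume that an alternating path starts at $a$ and ends at $b$. Form the complete directed graph on the at most $m^h$ points of $\Delta_m^h$. Give the edge $(x,x')$ the least cost of two steps $x,y,x'$. This weight is $\max_j(x^\top C)_j$ plus the minimum of (3), so it is computable by linear programming. Find a shortest path from $a$ to $b$ and apply Lemma 1. ∎

The second result applies the sampling method of Althöfer and of Lipton, Markakis and Mehta.

**Theorem 8.** *Let $h=k=\infty$ and $\eta\in(0,1)$. The least cost among paths with at most $T$ rounds can be approximated within $\eta$ in time $(mn)^{O(T^2\log(m+n)/\eta^2)}\operatorname{poly}(|I|)$. The least possible cost of the most expensive round, over paths of any length, can be approximated within $\eta$ in time $(mn)^{O(\log(m+n)/\eta^2)}\operatorname{poly}(|I|)$.*

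*Proof.* Take a transformation path $(x_t,y_t)$, and let $s$ be the least integer greater than $18\ln(2(m+n))/\eta^2$. By Hoeffding's inequality and a union bound, some $\hat x_t\in\Delta_m^s$ approximates all coordinates of $x_t^\top C$, and the number $x_t^\top Ry_{t-1}$, within $\eta/6$. Choose $\hat y_t\in\Delta_n^s$ symmetrically, and keep the pure endpoints.

Each regret then changes by at most $\eta/2$, so the cost of each round changes by at most $\eta$. A bottleneck path computation on $\Delta_m^s\times\Delta_n^s$ proves the second claim. For the first claim, replace $\eta$ by $\eta/T$ and use dynamic programming over the rounds. ∎

## 6 Conclusions and Future Work

With many players on both sides, or with randomization on both sides, the minimum cost of an equilibrium transition admits no nontrivial additive approximation in polynomial time unless P = PSPACE. The savings from gradual subsidies can be nearly total and still take exponentially many rounds to realize. Common interests lower the hardness threshold but do not remove it.

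Several questions remain. For general common-payoff games with an optimal target, Theorems 3 and 6 place the threshold between $1$ and $4/3$, and we do not know its exact value. Our stability under perturbations is proved only for general games with mixed strategies, and it would be interesting to know whether perturbed common-payoff games are easier. Finally, our constructions use payoff differences of inverse-polynomial size, so the case of win-lose games is open.
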